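# How many cuts does a Bayesian network need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Anderson conjectured that the conditional independences of a Bayesian network can all be obtained from the chain event graphs of a few compatible trees, using symmetry, decomposition and weak union. We give a counterexample on five binary variables, and then determine what it costs to repair the conjecture.

Suppose that $N$ valid statements of a network on $n$ variables are stored, where $n^2\le N\le 2^n$. If contraction is added to the three rules, the worst-case number of contraction steps needed to answer an enquiry is $n-\Theta(\log N)$. The lower bound holds for networks of in-degree at most three. It also bounds the number of premises in any inference that is sound for all binary distributions. If intersection is allowed too, the worst-case cost falls to $\Theta(n/\log N)$, with or without composition. For arbitrary inference that is sound for strictly positive binary distributions, we prove the weaker lower bound of $\Omega(\sqrt{n/\log N})$ premises.

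## 1 Introduction

A Bayesian network (BN) can be unfolded into an event tree by taking its variables in any order that places parents before children. Such a tree is called *compatible* with the network. Smith and Anderson [12] compress the tree into a chain event graph (CEG), each of whose *cuts* and *fine cuts* displays a conditional independence statement. Different orders display different statements. In section 4.2 of their paper they conjecture that a small collection of compatible trees, together with symmetry, decomposition and weak union, always yields every substantive statement of the network.

For illustration, consider the network with edges
$$c_1\to c_2\to c_3,\qquad a\to c_1,\qquad b\to c_2,\qquad a\to c_3 .$$
No factor of its mass function contains both $a$ and $b$, so $a$ and $b$ are independent given $c_1,c_2,c_3$. A cut displaying this fact would have one of $a,b$ upstream and the other downstream. Then $c_2$ and $c_3$ are also downstream, and the cut must condition on their upstream parents. These include the very variable we wished to separate. Theorem 1 makes this argument precise, and shows that the conjecture fails even when all compatible trees are used.

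There are natural repairs. One could admit incompatible orders, use many more trees, or add rules that combine several cuts. To treat these together, we store any $N$ valid statements and charge for the steps that combine two statements. For $n^2\le N\le 2^n$ we obtain the following worst-case bounds.

| Inference allowed | Cost of an enquiry | Theorems |
|---|---|---|
| The three rules and contraction | $n-\Theta(\log N)$ | 2, 3 |
| Anything sound for all binary distributions | $n-\Theta(\log N)$ premises | 2, 3 |
| The three rules, contraction and intersection, with or without composition | $\Theta(n/\log N)$ | 4, 5 |
| Anything sound for strictly positive binary distributions | $\Omega(\sqrt{n/\log N})$ and $O(n/\log N)$ premises | 4, 6 |

The closest earlier result is that of Verma and Pearl [15], see also [5]. In the present language, it says that the $n-1$ cuts of one compatible tree generate every valid statement once contraction is available. Our first two bounds show that this is asymptotically optimal in a strong sense: in the worst case, even $2^{o(n)}$ freely chosen trees save only $o(n)$ of those premises.

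Statements that are maximal under the three rules of the conjecture were studied by Studený [13] and later in [1, 10]. Matúš [7] showed that derivations from general sets of statements can be exponentially long. Geiger, Paz and Pearl [2] showed that networks with hidden variables can need exponentially many generating statements. An ordinary BN has a short generating list and short derivations, so these results do not address the trade-off considered here. Thwaites and Smith [14] give a separation theorem for uncoloured CEGs, which is a different way of answering enquiries. We know of no earlier resolution of the conjecture.

Section 2 fixes the terminology. Section 3 refutes the conjecture and establishes the trade-off for contraction. Section 4 treats intersection and positivity, and section 5 records what remains open.

## 2 Some Background on Networks, Trees and Derivations

### 2.1 Bayesian networks

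Let $\mathcal D$ be a directed acyclic graph on a set $V$ of $n$ variables. Every vertex counts as its own ancestor and descendant. The *family* of a vertex consists of the vertex and its parents. A set is *ancestral* if it contains the parents of its members. For an ancestral set $W$, the *moral graph* $G(W)$ joins two vertices when they lie in the family of a common member of $W$.

A *statement* $\sigma=(A,B\mid C)$, with $A,B,C\subseteq V$ disjoint, asserts that $A$ and $B$ are independent given $C$. It is *trivial* if $A$ or $B$ is empty. Write $W(\sigma)$ for the set of ancestors of $A\cup B\cup C$. Call $\sigma$ *valid* in $\mathcal D$ if $C$ separates $A$ from $B$ in $G(W(\sigma))$. This is the d-separation criterion [5, 9].

We use six rules, in which juxtaposition denotes union.

- *Symmetry:* $(A,B\mid C)$ gives $(B,A\mid C)$.
- *Decomposition:* $(A,BB'\mid C)$ gives $(A,B\mid C)$.
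- *Weak union:* $(A,BB'\mid C)$ gives $(A,B\mid B'C)$.
- *Contraction:* $(A,B\mid C)$ and $(A,B'\mid BC)$ give $(A,BB'\mid C)$.
- *Intersection:* $(A,B\mid B'C)$ and $(A,B'\mid BC)$ give $(A,BB'\mid C)$.
- *Composition:* $(A,B\mid C)$ and $(A,B'\mid C)$ give $(A,BB'\mid C)$.

The first four are sound for all distributions, and intersection is sound for strictly positive ones. The valid statements of any directed acyclic graph are closed under all six [9, 11].

### 2.2 The statements offered by an event tree

Consider the tree that takes the variables in the order $v_1,\dots,v_n$. For $0<d<e\le n$, call $P=\{v_1,\dots,v_d\}$ the past and $F=\{v_{d+1},\dots,v_e\}$ the future. There is a smallest $Q\subseteq P$ for which
$$(P\setminus Q,\;F\mid Q)\tag{1}$$
is valid. It consists of the vertices of $P$ joined to $F$, in the moral graph on the ancestors of $P\cup F$, by a path with no other vertex in $P$. We say that the tree *offers* the $\binom n2$ statements (1).

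For a compatible order, $Q$ is the set of parents of $F$ that lie in $P$. When $e=d+1$, the values of $Q$ label the stages at depth $d$, and (1) is the statement of the corresponding cut in [12]. When $e=n$ they label the positions, and (1) is the statement of the fine cut. Other values of $e$ give fine cuts of truncated trees.

A general cut or fine cut in [12] may use different depths on different branches, provided that each path meets it once. The following definition covers this possibility.

**Definition 1.** A *library* $\mathcal S$ is a set of valid statements. An *instance* $(A,B\mid C=q)$ of a statement asserts independence given the event $\{C=q\}$, called its *context*. It holds vacuously if the context has probability zero. An *$\mathcal S$-cut* is a conjunction of instances of members of $\mathcal S$ whose contexts are pairwise disjoint.

Every member of $\mathcal S$ is an $\mathcal S$-cut. If $\mathcal S$ contains the statements offered by a compatible tree, then the statement of every cut or fine cut of that tree is an $\mathcal S$-cut, because the paths through a stage or position form an event $\{Q=q\}$.

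A set of premises *implies* $\tau$ if every distribution on $\{0,1\}^V$ satisfying the premises also satisfies $\tau$.

### 2.3 The cost of a derivation

A derivation starts from members of a library and from trivial statements. Its *cost* is one more than its number of two-premise steps. The conclusion of a derivation of cost $k$ depends on at most $k$ members of the library. The conjecture of [12] asks for cost one.

**Definition 2.** Let $\kappa(n,N)$ be the least $k$ such that every BN on $n$ variables has a library of at most $N$ statements from which each valid statement can be derived at cost at most $k$, using the first four rules. Define $\kappa_I(n,N)$ in the same way with intersection added, and $\kappa_{IC}(n,N)$ with all six rules.

## 3 Enquiries That Need Many Cuts

### 3.1 A family of networks

Write $p_j=a$ for odd $j$ and $p_j=b$ for even $j$. For $m\ge0$ and $L\ge1$, the network $\mathcal D(m,L)$ has two sources $a,b$ and the edges
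$$a\to x_i\to z_i\leftarrow y_i\leftarrow b\quad(1\le i\le m),\qquad p_j\to c_j\quad(1\le j\le L),$$
$$z_1\to\dots\to z_m\to c_1\to\dots\to c_L .$$
It has $n=2+3m+L$ vertices, each with at most three parents. The example in the introduction is $\mathcal D(0,3)$.

These networks have small CEGs. In the order $a,b,x_1,y_1,z_1,\dots,x_m,y_m,z_m,c_1,\dots,c_L$, at most five past variables have a child in the future. With binary variables there are therefore at most 32 positions at each depth.

For $T\subseteq\{1,\dots,m\}$ put
$$K_a=\{a\}\cup\{x_i:i\in T\},\qquad K_b=\{b\}\cup\{y_i:i\notin T\},$$
$$\tau_T=\bigl(a,b\mid V\setminus(K_a\cup K_b)\bigr).$$
No moral edge joins $K_a$ to $K_b$, so $\tau_T$ is valid.

Fix $T$, and let $\xi,\eta$ be independent fair bits. Define distributions $\pi_0,\dots,\pi_L$ as follows, setting every unmentioned variable to zero.

- Under $\pi_0$, all variables in $K_a\cup K_b$ equal $\xi$.
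- Under $\pi_j$ with $j\ge1$, the variables in $K_a$ equal $\xi$, those in $K_b$ equal $\eta$, and $c_j=(1-\xi)(1-\eta)$.

Each $\pi_j$ violates $\tau_T$. Indeed, given that all the conditioning variables vanish, $(a,b)$ is uniform on $\{00,11\}$ if $j=0$ and on $\{01,10,11\}$ otherwise.

The device of choosing one vertex from each of $m$ pairs appears in [2], and counterexamples built from copies of a bit are standard [3]. The new ingredient is the alternating ladder $c_1,\dots,c_L$, which forces a separate premise for every rung.

The *level* $\ell(\sigma)$ of $\sigma=(A,B\mid C)$ is the largest $j$ with $c_j\in A\cup B\cup C$, or zero if there is none.

**Lemma 1.** *Let $\sigma=(A,B\mid C)$ be valid in $\mathcal D(m,L)$, and suppose that its instance with context $C=q$ fails under $\pi_j$. Then:*

1. *every coordinate of $q$ is zero;*
2. *$\ell(\sigma)\ge j$;*
3. *if $\ell(\sigma)>j$, then one of $A,B$ meets $K_a$, the other meets $K_b$, and $\{i:x_i\notin C\}=T$.*

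**Proof.** Call $K_a$, $K_b$ and, when $j\ge1$, $\{c_j\}$ the *groups*. The context has positive probability, and there are $u\in A$ and $v\in B$ that are not almost surely constant on it. Each of $u,v$ therefore lies in a group disjoint from $C$.

Work in $G(W(\sigma))$. A vertex of $K_a\cap W(\sigma)$ is equal or adjacent to $a$, and likewise for $K_b$ and $b$. Since $\sigma$ is valid, a group disjoint from $C$ cannot meet both $A$ and $B$. In particular, $u$ and $v$ lie in different groups.

For the first claim, $C$ can meet only the third group, which exists only if $j\ge1$. Now $c_j=1$ forces $\xi=\eta=0$, while either of $\xi=1$ and $\eta=1$ forces $c_j=0$. So giving the third group the value one would make $u$ or $v$ constant. All variables outside the groups vanish, and hence $q=0$.

For the second claim, suppose $\ell(\sigma)<j$. Then $c_j$ does not occur in $\sigma$, and by symmetry we may take $u\in K_a$ and $v\in K_b$. The set $C$ meets no group, so the context has probability one. Moreover $A$ is a function of $\xi$ and $B$ is a function of $\eta$. The instance therefore holds, a contradiction.

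For the third claim, suppose $\ell(\sigma)>j$. If $j\ge1$, then $c_{j+1}\in W(\sigma)$, so $c_j$ is adjacent to both $a$ and $b$. Were one of $u,v$ equal to $c_j$, it would be joined to the other through $a$ or $b$, avoiding $C$. Thus for every $j\ge 0$ we may take $u\in K_a$ and $v\in K_b$, and $C$ misses both these groups.

Since $c_1\in W(\sigma)$, every $z_i$ lies in $W(\sigma)$. Hence $a,x_i,y_i,b$ is a path, and $C$ must contain $x_i$ or $y_i$. If $i\notin T$ then $y_i\in K_b$, which forces $x_i\in C$. If $i\in T$ then $x_i\in K_a$, so $x_i\notin C$. ∎

### 3.2 Compatible trees

**Theorem 1.** *Let $n\ge5$. In $\mathcal D(0,n-2)$, any collection of cuts and fine cuts of compatible trees, truncated or not, that implies the valid statement $(a,b\mid c_1,\dots,c_{n-2})$ has at least $n-3$ members. In particular, this statement cannot be obtained from compatible trees by symmetry, decomposition and weak union.*

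**Proof.** Suppose that a statement (1) offered by a compatible tree has one of $a,b$ in $P\setminus Q$ and the other in $F$. Both $c_2$ and $c_3$ descend from $a$ and from $b$, so neither is in $P$. If the level were at least three, both would be in $F$. Their parents include $a$ and $b$, so the source in $P$ would belong to $Q$. Such a statement therefore has level at most two.

Here $K_a=\{a\}$ and $K_b=\{b\}$. By Lemma 1, an offered instance that fails under $\pi_j$ has level exactly $j$ if $j\ge3$, and level at most two if $j=0$.

The premises must exclude each of $\pi_0,\pi_3,\dots,\pi_{n-2}$. They consequently contain failing instances of $n-3$ different levels. All their contexts contain the all-zero point, so no two belong to the same cut.

Finally, the three rules are sound and each has one premise, whereas $n-3\ge2$. ∎

### 3.3 Arbitrary libraries

The statement in Theorem 1 could simply be added to the library. The vertices $x_i,y_i,z_i$ defeat this remedy.

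**Theorem 2.** *Let $\mathcal S$ be any library for $\mathcal D(m,L)$ with fewer than $2^m$ members. There is a set $T$ such that every collection of $\mathcal S$-cuts implying $\tau_T$ has at least $L+1=n-1-3m$ members. Consequently*
$$\kappa(n,N)\ \ge\ n-1-3\lceil\log_2(N+1)\rceil .$$

**Proof.** Choose $T$ different from $\{i:x_i\notin C\}$ for every $(A,B\mid C)\in\mathcal S$. By Lemma 1, an instance of a member of $\mathcal S$ that fails under $\pi_j$ has level exactly $j$, and its context contains the all-zero point. An $\mathcal S$-cut has at most one instance whose context contains that point. It therefore excludes at most one of $\pi_0,\dots,\pi_L$, and all of these must be excluded.

For the last assertion take $m=\lceil\log_2(N+1)\rceil$ and $L=n-2-3m$. If $L<1$, the bound is trivial. ∎

**Corollary 1.** *For each $n\ge3$ there is a BN on $n$ variables, of in-degree at most three, with the following property. If $t$ trees, in arbitrary orders, offer enough statements to give all valid statements by symmetry, decomposition and weak union, then $t\ge 2^{\lfloor n/3\rfloor-1}/\binom n2$.*

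**Proof.** Apply Theorem 2 with $m=\lfloor n/3\rfloor-1$, for which $L\ge1$. ∎

### 3.4 A matching construction

Now let $\mathcal D$ be any BN. Call a valid statement $(A,B\mid C)$ *full* if $W=A\cup B\cup C$ is ancestral. Every valid $\sigma$ follows from a full statement by symmetry and decomposition. To see this, enlarge $A$ to all vertices connected to it in $G(W(\sigma))-C$, and put the remaining vertices of $W(\sigma)\setminus C$ in $B$. So it is enough to derive full statements.

Given a full $\sigma$, colour $v\in W$ *red* if its family misses $B$, and *blue* otherwise. Families are cliques of $G(W)$, so the family of a blue vertex misses $A$. For $U\subseteq W$ write
$$\sigma[U]=(A\cap U,\,B\cap U\mid C\cap U).$$

An *antichain* is a set $J$ in which no vertex is an ancestor of another. Let $\mathrm{pa}(J)$ be its set of parents, and let $\mathrm{nd}(J)$ be the set of vertices that descend from no member of $J$. The statement
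$$\lambda(J)=\bigl(J,\ \mathrm{nd}(J)\setminus\mathrm{pa}(J)\mid \mathrm{pa}(J)\bigr)$$
is valid, since $J\cup\mathrm{nd}(J)$ is ancestral and $J$ has no children in it. The next lemma is the usual inductive step of [5, 15], taken for several vertices at once.

**Lemma 2.** *Let $\sigma$ be full and let $U\subseteq W$ be ancestral. Suppose that the vertices of $J\subseteq W\setminus U$ all have the same colour, and that $\mathrm{pa}(J)\subseteq U$. Then $\sigma[U\cup J]$ follows from $\sigma[U]$ and $\lambda(J)$ by one contraction and some one-premise steps.*

**Proof.** The hypotheses make $J$ an antichain with $U\subseteq\mathrm{nd}(J)$. Suppose $J$ is red, so that $J\cup\mathrm{pa}(J)$ misses $B$. The one-premise rules turn $\lambda(J)$ into $(B\cap U,\,J\mid U\setminus B)$. Contraction with $(B\cap U,\,A\cap U\mid C\cap U)$ gives
$$(B\cap U,\ (A\cap U)\cup J\mid C\cap U).$$
Weak union now moves $J\cap C$ into the conditioning set. For blue $J$, exchange $A$ and $B$. ∎

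**Theorem 3.** *For $0\le r\le n$, every BN on $n$ variables has a library of at most $3^r+n-r$ statements from which the first four rules derive each valid statement at cost at most $n-r+1$. Hence, for $n^2\le N\le2^n$,*
$$\kappa(n,N)=n-\Theta(\log N).$$

**Proof.** Fix a compatible order, and let $V_r$ be its first $r$ vertices. For each ancestral $U\subseteq V_r$ and each colouring of $U$ in red and blue, let $R$ and $S$ be the unions of the families of the red and blue vertices respectively. Store
$$(R\setminus S,\ S\setminus R\mid R\cap S).$$
This is valid, because $R\cup S=U$ and each edge of $G(U)$ lies within a family. There are at most $3^r$ such statements. Store also $\lambda(\{v\})$ for each $v\notin V_r$.

Given a full $\sigma$, take $U=W\cap V_r$ with the colours defined by $\sigma$. Then $A\cap U\subseteq R\setminus S$ and $B\cap U\subseteq S\setminus R$, so symmetry and weak union give $\sigma[U]$. Add the remaining vertices of $W$ in order, using Lemma 2 once for each.

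The last assertion follows from Theorem 2 and the choice $r=\lfloor\log_3(N-n)\rfloor$. ∎

## 4 Enquiries Using Intersection

The distributions $\pi_j$ have structural zeros. When zeros are excluded, intersection becomes available. A library can then divide the worst-case cost by a factor of order $\log N$, where before it could only subtract a term of that order.

### 4.1 A faster way to answer enquiries

**Theorem 4.** *Let $1\le s\le n$ be an integer and put $h=\lceil n/s\rceil$. Every BN on $n$ variables has a library of at most $4h\cdot4^s$ statements from which the first five rules derive each valid statement at cost at most $7h$.*

**Proof.** We first approximate ancestral sets. The method is in the spirit of the container argument of [4] and of searching for an ideal in a partial order [6].

A *chain* is a set totally ordered by ancestry. Given an ancestral set $W$, start with $U=O=\emptyset$ and write $Z=V\setminus(U\cup O)$. While $Z$ contains a chain of $2h-1$ vertices, choose one by a fixed rule and ask whether its middle vertex $v$ belongs to $W$. If so, add the ancestors of $v$ to $U$. If not, add its descendants to $O$.

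Each question removes at least $h$ vertices from $Z$, so at most $s$ questions are asked. As $W$ varies there are therefore at most $2^s$ outcomes $(U,Z)$. In each of them $U$ is ancestral,
$$U\subseteq W\subseteq U\cup Z,$$
and $Z$ has no chain of $2h-1$ vertices.

For each outcome, split $U$ into at most $h$ pieces of size at most $s$. Give each $v\in Z$ a rank, equal to the size of a longest chain in $Z$ ending at $v$. There are at most $2h-2$ ranks, and each is an antichain. Splitting each rank into as few pieces of size at most $s$ as possible gives at most $2h-2+n/s\le3h$ pieces. Store:

1. the valid statement $(J,\ U\setminus(J\cup\partial J)\mid\partial J)$ for every subset $J$ of a piece of $U$, where $\partial J$ is the set of neighbours of $J$ in $G(U)$ outside $J$;
2. the statement $\lambda(J)$ for every subset $J$ of a piece of $Z$.

In all, at most $2^s\cdot4h\cdot2^s$ statements are stored.

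Let $\sigma=(A,B\mid C)$ be full, and take the outcome belonging to $W=A\cup B\cup C$. Let $J$ be the part of $A$ in one piece of $U$. Since $G(U)$ is a subgraph of $G(W)$, the set $\partial J$ misses $B$. Weak union therefore gives
$$\bigl(J,\ B\cap U\mid U\setminus(J\cup B)\bigr).$$
Intersection merges two statements of this form, for disjoint sets $J$ and $J'$, into the one for $J\cup J'$. So at most $h-1$ intersections give $\sigma[U]$.

Now visit the pieces of $Z$ in order of rank. In each piece, use Lemma 2 to add the red vertices of $W$ and then the blue ones. Their parents lie in $W$, and are in $U$ or of lower rank, so the lemma applies. At most $6h$ contractions complete the derivation. ∎

### 4.2 A matching lower bound

Let $\mathcal E(m,L)$ consist of the sources $a,b$ and $m$ ladders, with edges
$$c_{i,1}\to\dots\to c_{i,L},\qquad p_j\to c_{i,j}\qquad(1\le i\le m,\ 1\le j\le L).$$
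Isolated vertices may be added to reach any $n\ge mL+2$. Every vertex has at most two parents.

For $T\subseteq\{1,\dots,m\}$, let $\rho_T$ be the statement that $a$ and $b$ are independent given all the vertices of the ladders in $T$. No family contains both sources, so $\rho_T$ is valid.

For $\sigma=(A,B\mid C)$, let $\ell_i(\sigma)$ be the largest $j$ with $c_{i,j}\in A\cup B\cup C$, or zero if there is none. Write $G_\sigma$ for the moral graph on $W(\sigma)\cup\{a,b\}$. A source outside $W(\sigma)$ is isolated in this graph, so $G_\sigma$ may be used to test validity. As before,
$$1\le j<\ell_i(\sigma)\quad\Longrightarrow\quad c_{i,j}\text{ is adjacent to both }a\text{ and }b\text{ in }G_\sigma.\tag{2}$$

**Theorem 5.** *Let $\mathcal S$ be a library for $\mathcal E=\mathcal E(m,2H)$ with fewer than $2^m$ members. There is a set $T$ such that every derivation of $\rho_T$ by the six rules uses at least $H$ members of $\mathcal S$. Hence, for $n^2\le N\le2^n$, both $\kappa_I(n,N)$ and $\kappa_{IC}(n,N)$ are $\Theta(n/\log N)$.*

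**Proof.** Choose $T$ different from $\{i:\ell_i(\sigma)>H\}$ for every $\sigma\in\mathcal S$. Suppose that $\rho_T$ is derived from fewer than $H$ members of $\mathcal S$.

For each $i$ choose an index $j_i$ that differs from $\ell_i(\sigma)$ for every member $\sigma$ used, with
$$H<j_i\le2H\quad(i\in T),\qquad 1\le j_i\le H\quad(i\notin T).$$
Put $v_i=c_{i,j_i}$ and $I(\sigma)=\{i:\ell_i(\sigma)\ge j_i\}$. Then $I(\rho_T)=T$. Also $I(\sigma)=T$ forces $\{i:\ell_i(\sigma)>H\}=T$. So it is enough to find a member of $\mathcal S$ with $I(\sigma)=T$.

Let $\mathcal E_i$ be obtained from $\mathcal E$ by replacing the source that is a parent of $v_i$ by the other source. This does not alter the sets $W(\sigma)\cup\{a,b\}$. Each member $\sigma$ used in the derivation remains valid in $\mathcal E_i$:

- if $\ell_i(\sigma)<j_i$, its moral graph is unchanged;
- if $\ell_i(\sigma)>j_i$, the new family joins a source to $v_i$ and to the preceding ladder vertex, if any, and these edges are already in $G_\sigma$ by (2).

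By closure under the rules, every statement of the derivation is valid in $\mathcal E$ and in every $\mathcal E_i$.

Let $\mathcal E^+$ be $\mathcal E$ with the edge $a\to b$ added. Call a statement of the derivation *critical* if it is not valid in $\mathcal E^+$. We claim that every critical $\sigma=(A,B\mid C)$ satisfies
$$I(\sigma)=\{i: c_{i,j}\in C\text{ for some }j\ge j_i\}.\tag{3}$$

The right side is clearly contained in the left. Suppose that $i$ belongs only to the left side. Then a directed path along ladder $i$ leads from $v_i$ to $A\cup B$ and avoids $C$. By symmetry, assume that it ends in $B$.

Since $\sigma$ is critical, $G_\sigma$ with the edge $ab$ added has a path from $A$ to $B$ that avoids $C$ and uses $ab$. Follow this path up to the first source $p$ that it meets. One of $\mathcal E,\mathcal E_i$ has $p$ as a parent of $v_i$. The moral graph of that network on $W(\sigma)\cup\{a,b\}$ contains our initial segment, because making $p$ the parent can delete only edges at the other source. It also contains the edge $pv_i$ and the path from $v_i$ to $B$. So $\sigma$ is not valid in that network. This contradiction proves (3).

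For a critical statement, $I(\sigma)$ is thus determined by $C$ alone. By definition it is also determined by $A\cup B\cup C$ alone. In each of the six rules, every premise shares with the conclusion either its conditioning set or its whole set of variables. Moreover a critical conclusion has a critical premise, by closure in $\mathcal E^+$. That premise therefore has the same value of $I$.

The statement $\rho_T$ is critical, and trivial statements are not. Tracing backwards from $\rho_T$, we reach a member of $\mathcal S$ with $I(\sigma)=T$, which is the required contradiction.

Taking $m=\lceil\log_2(N+1)\rceil$ gives
$$\kappa_I(n,N)\ \ge\ \kappa_{IC}(n,N)\ \ge\ \max\left\{1,\ \Bigl\lfloor\frac{n-2}{2m}\Bigr\rfloor\right\}.$$
For $n\ge16$, the matching upper bound is Theorem 4 with $s=\lfloor\log_4(N/n)\rfloor-1$. ∎

### 4.3 Arbitrary inference under positivity

Strictly positive distributions obey further rules, to which Theorem 5 does not apply. The next result shows that, even with all of them, a bounded number of premises requires an exponential library.

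**Theorem 6.** *Let $\mathcal S$ be a library for $\mathcal E(m,L)$ with at most $N$ members. Suppose that each $\rho_T$ follows, for strictly positive binary distributions, from at most $k$ members of $\mathcal S$. Then*
$$k\ \ge\ \left(\frac{\log_2(2N)}m+\frac1L\right)^{-1}.$$
*In particular, for $n^2\le N\le 2^n$, some BN on $n$ variables requires $k=\Omega(\sqrt{n/\log N})$.*

**Proof.** Code the two states as $\pm1$. Given $w\in\mathbb R^m$, choose $\alpha_i,\beta_i\in(-1,1)$ with $\alpha_i\beta_i=\tanh w_i$, taking both to be zero when $w_i=0$.

For $1\le j\le L$ define a strictly positive distribution $\pi_{j,w}$ as follows. All variables other than $c_{1,j},\dots,c_{m,j}$ are independent and uniform. Given those variables, the $c_{i,j}$ are independent, with mass functions
$$\frac{(1+\alpha_i\,a\,c_{i,j})(1+\beta_i\,b\,c_{i,j})}{2(1+\alpha_i\beta_i\,ab)} .$$

For $\sigma=(A,B\mid C)$ let $S_j(\sigma)=\{i:c_{i,j}\in A\cup B\cup C\}$. Since $1+ab\tanh w_i=e^{w_iab}/\cosh w_i$, the margin of $\pi_{j,w}$ on $A\cup B\cup C\cup\{a,b\}$ is proportional to
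$$\exp\Bigl(-ab\sum_{i\in S_j(\sigma)}w_i\Bigr)\prod_{i\in S_j(\sigma)}(1+\alpha_i\,a\,c_{i,j})(1+\beta_i\,b\,c_{i,j}).\tag{4}$$
It follows that $\rho_T$ holds exactly when $\sum_{i\in T}w_i=0$.

A valid $\sigma$ holds provided that $\sum_{i\in S_j(\sigma)}w_i=0$ and that $w_i=0$ whenever $\ell_i(\sigma)=j$. Indeed, by (2), every non-constant factor of (4) then belongs to an edge of $G_\sigma$, and $C$ separates $A$ from $B$ in that graph.

Fix premises $\sigma_1,\dots,\sigma_k\in\mathcal S$, with repetition allowed. By averaging, there is a $j$ for which
$$M=\{i:\ell_i(\sigma_r)=j\text{ for some }r\}$$
has at most $km/L$ elements. Let $Y\subseteq\mathbb R^m$ be spanned by the indicator vectors of the sets $S_j(\sigma_r)$ and by the unit vectors indexed by $M$. All the premises hold under $\pi_{j,w}$ for every $w\in Y^\perp$. So $\rho_T$ can follow from them only if the indicator vector of $T$ lies in $Y$.

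A subspace of dimension $d$ projects injectively onto some $d$ coordinates, and so contains at most $2^d$ zero-one vectors (compare [8]). Here $\dim Y\le k+km/L$, and there are at most $N^k$ choices of premises. Thus
$$2^m\le N^k\,2^{k+km/L},$$
which is the stated inequality.

For the last assertion put $g=\lceil\log_2(2N)\rceil$, $L=\lfloor\sqrt{(n-2)/g}\rfloor$ and $m=gL$. If $L\ge1$ we obtain $k\ge L/2$. Otherwise the bound $k\ge1$ suffices. ∎

## 5 Discussion

The conjecture of [12] fails on five variables. Admitting incompatible orders rescues it only with exponentially many trees, even for networks with a CEG of bounded width. With contraction and a subexponential library, one compatible tree is already asymptotically optimal in the worst case. Intersection gives a real trade-off, whose order is determined by Theorems 4 and 5.

These bounds concern deduction from stored statements about the original variables. They do not restrict algorithms that build a new graph for each enquiry, as d-separation does. Nor do they cover trees built on transformed variables, or trees whose order varies from branch to branch.

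Two quantitative questions remain. Theorems 2 and 3 place the saving $n-\kappa(n,N)$ between about $\log_3N$ and $3\log_2N$, and we have not determined the constant. For unrestricted inference under strict positivity our bounds do not match, and the true number of premises lies between orders $\sqrt{n/\log N}$ and $n/\log N$.
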